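# Nonlocal Computational Limits of Tensor Field Recovery with Heterogeneous Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothly varying low-rank tensor is usually estimated from observations near the target location. We show that this restriction preserves the statistical rate but can make recovery computationally infeasible, and we determine where polynomial-time recovery is possible. For retained modes of dimensions $n_1\ge\dots\ge n_k$, three local sample sizes matter: $n_1$ to estimate the tensor, $(n_1\cdots n_k)^{1/2}$ to find its subspaces without a starting point, and $(n_1n_2)^{1/2}$ to carry them to a neighboring location. An estimable target is recovered in polynomial time, at the minimax exponent, whenever a path above the third level joins it to a point above the second. The path may cross regions where the tensor cannot be estimated at all. Assuming the hardness of noisy XOR, we prove the converse on domains spanning a growing, subpolynomial number of smoothness lengths. On larger domains, one well-sampled region can remove the statistical–computational gap, while balanced sampling needs polynomially more data.

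## 1 Introduction

Many tensor data sets have modes, such as space or time, along which a low-rank array changes gradually. Huang, Chen, Yao and Yang (2026) treat these modes as an indexing domain and the remaining modes as a tensor-valued target. Extending the matrix method of Chen, Yang and Yao (2024), they pool nearby observations with a kernel and apply mode-specific convex penalties. Their bandwidth theory assumes a regular design, and they list nonuniform sampling among the directions left open.

For a single tensor with $N$ entries and modes of similar size, known polynomial-time completion methods need about $\sqrt N$ noisy observations, far more than the number of parameters (Barak and Moitra, 2016; Montanari and Sun, 2018; Xia, Yuan and Zhang, 2021). Denoising has a similar gap (Zhang and Xia, 2018). The difficulty is initialization: much less data suffice from a good starting point (Han, Willett and Zhang, 2022; Ma and Xia, 2024). Applied to a field, the initialization results require $\sqrt N$ observations near every target. They do not say when smooth variation removes this requirement.

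We answer this question with three results. First, a continuation algorithm attains the local statistical rate at every target connected to one region with about $\sqrt N$ observations. The connecting regions need only about $\sqrt{n_1n_2}$ observations each, where $n_1,n_2$ are the two largest dimensions. This holds for any design with known nonsingular covariance, under a second-moment condition. Second, a reduction from noisy XOR shows that both levels are necessary. This gives a phase diagram for arbitrary continuous sampling profiles, in which the statistical rate is local but computational feasibility depends on connectivity. Third, we find the optimal total sample size on an interval when the allocation can be chosen, and show that balanced allocation can be polynomially worse.

Several ingredients have precedents. Growing a solution from a seed is the principle of spatial coupling, where the coupling is built into a code or measurement matrix (Kudekar, Richardson and Urbanke, 2011; Krzakala et al., 2012). The geometric-mean sample size is known for the short side of one rectangular matrix (Florescu and Perkins, 2016; Montanari and Sun, 2018; Cai et al., 2021). Our cutting argument is in the spirit of information percolation (Abbe and Boix-Adserà, 2020), and the resulting two-level rule resembles hysteresis thresholding (Canny, 1986). Huang et al. also pass warm starts between targets, but only to accelerate a convex program. To our knowledge, the connectivity characterization and its converse are new.

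Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Tensor-Field Model and Sampling Geometry

Fix $k\ge3$, $d\ge1$, $r\ge1$ and $V\ge2^{k+1}$. Constants $c,C$ depend only on these quantities. Let $n_1\ge\dots\ge n_k\ge2$ and $N=\prod_jn_j$. The unknown field is $\mathcal M^*:[0,\omega]^d\to\mathbb R^{n_1\times\dots\times n_k}$, where $\omega\ge1$. At each point $s$ of a finite set $\mathcal S$ we observe
$$y_{si}=\langle\mathcal X_{si},\mathcal M^*(s)\rangle+\varepsilon_{si},\qquad \mathbb E(\varepsilon_{si}\mid\mathcal X_{si})=0,\qquad i=1,\dots,m_s.$$
All observations are independent. For sample splitting, each $m_s$ is a positive multiple of four. Write $m(A)=\sum_{s\in A\cap\mathcal S}m_s$ and $m=m(\mathcal S)$.

### 2.1 Design and mode structure

The operator $\mathscr S_s(\mathcal H)=\mathbb E\langle\mathcal X_{si},\mathcal H\rangle\mathcal X_{si}$ is known and invertible. Thus $\mathcal Z_{si}=y_{si}\mathscr S_s^{-1}(\mathcal X_{si})$ has mean $\mathcal M^*(s)$.

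**Assumption 1.** $\mathbb E\langle\mathcal Z_{si},\mathcal H\rangle^2\le V^2\|\mathcal H\|_F^2$ for all $s,i,\mathcal H$.

In *uniform completion*, $\mathcal X_{si}$ is $\sqrt N$ times a uniformly chosen canonical basis tensor. Assumption 1 then holds whenever $\mathbb E(y_{si}^2\mid\mathcal X_{si})\le V^2$.

**Assumption 2.** At every $s$, the unfolding $\mathcal M^*(s)_{(j)}$ has a known rank $1\le r_j\le r$ not depending on $s$, and its nonzero singular values are at least one. Moreover, $\|\mathcal M^*(s)\|_F\le V$, and the first and second derivatives of the field in every unit direction have Frobenius norm at most one.

The derivative bound fixes the unit of length, so $\omega$ counts smoothness lengths across the domain. A mode may also be confined to a known subspace, such as a graph-Laplacian eigenspace or the null space of an autoregressive operator. Projecting $\mathcal Z_{si}$ onto that subspace preserves Assumption 1, so our upper bounds hold with its dimension as $n_j$.

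### 2.2 Seeds, relays and reachable cells

Let $t\ge1$ be a confidence parameter, and put
$$\delta=\frac1{64kV^2},\qquad \rho_0=\frac{\delta}{2V\sqrt d},\qquad J=\left\lceil\frac{8V^4t}{\delta^2}\right\rceil.$$
Partition the domain into cubic cells of side $\rho\le\rho_0$. Two cells *touch* if their closures meet. A cell $Q$ is

- a *seed* if $m(Q)\ge8J\lceil\sqrt N\rceil$;
- a *relay* if $m(Q)\ge8J\lceil\sqrt{r^kn_1n_2}\rceil$;
- *reachable* if it is a seed, or a relay joined to a seed by a chain of touching relays.

The two thresholds have orders $t\sqrt N$ and $t\sqrt{n_1n_2}$.

### 2.3 Computational assumption

In noisy $K$-XOR, secrets $z_1,\dots,z_K$ are independent and uniform on $\{\pm1\}^p$. A sample consists of a uniform index $(i_1,\dots,i_K)\in[p]^K$ and the label $\xi\prod_lz_l(i_l)$, where $\xi$ is an independent sign with mean $1/2$. Under the null, the labels are independent uniform signs.

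**Conjecture X.** For fixed $K\ge3$ and $\epsilon>0$, randomized circuits of size polynomial in $p$ distinguish these distributions from $p^{K/2-\epsilon}$ samples only with advantage $o(1)$.

This is the partite form of a standard assumption originating with Feige (2002) and Alekhnovich (2003); see Feldman, Perkins and Vempala (2018) for evidence. Estimators may use the allocation as advice, and arithmetic is treated as exact.

## 3 Continuation Algorithm

Split the observations at each location into four equal folds. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied to symmetric matrices through their eigenvalues. We use the robust sum of Catoni (2012) and Minsker (2018),
$$\operatorname{Cat}_v\{G_g\}=\frac v{\sqrt{2t}}\sum_g\psi\!\left(\frac{\sqrt{2t}}vG_g\right).$$
Each $U_j$ below is an $n_j\times r_j$ matrix with orthonormal columns. Kronecker factors are ordered to match the unfolding.

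### 3.1 Spectral update

Take a cell $Q$, a mode $j\ge2$, and an $(N/n_j)\times n'$ matrix $W$ with orthonormal columns. Divide the first-fold observations in $Q$ into $2J$ groups of size $\bar m=\lfloor m(Q)/(8J)\rfloor$, discarding any remainder. Let $Y_g$ be the average of $(\mathcal Z_{si})_{(j)}W$ in group $g$. The update returns the leading $r_j$ eigenvectors of
$$\widehat G=\operatorname{Cat}_{2V^2/\sqrt J}\left\{\frac{Y_{2g-1}Y_{2g}^\top+Y_{2g}Y_{2g-1}^\top}{2J}:g\le J\right\}.$$

### 3.2 Local update

For a target $s$, choose deterministic real weights $w(s')$ on $\mathcal S$ that sum to one. Define
$$\overline{\mathcal M}=\sum_{s'}w(s')\mathcal M^*(s'),\qquad b=\|\overline{\mathcal M}-\mathcal M^*(s)\|_F,\qquad m_{\rm eff}^{-1}=\sum_{s'}\frac{w(s')^2}{m_{s'}}.$$
For a unit tensor $\mathcal H$, estimate $\langle\overline{\mathcal M},\mathcal H\rangle$ from one fold by
$$\widehat f(\mathcal H)=\operatorname{Cat}_{2V/\sqrt{m_{\rm eff}}}\left\{\frac{4w(s')}{m_{s'}}\langle\mathcal Z_{s'i},\mathcal H\rangle\right\}.\tag{3.1}$$
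The local update of mode $j$ estimates every entry of $\overline{\mathcal M}_{(j)}\bigotimes_{i\ne j}U_i$ by (3.1). It returns the leading $r_j$ left singular vectors.

**Algorithm 1.**

1. Choose a spanning forest of the reachable cells, rooted at the seeds.
2. At each seed, compute $U_2,\dots,U_k$ by spectral updates with $W=I$.
3. At each other reachable cell, update every $j\ge2$ with $W=I_{n_1}\otimes\bigotimes_{i\notin\{1,j\}}U_i$, using the parent's bases.
4. At the target, start from the bases of its cell. Compute $U_1$ by a local update on fold two. Then update all $k$ bases in parallel on fold three.
5. Estimate the coordinates of $\overline{\mathcal M}$ in $U_1\otimes\dots\otimes U_k$ by (3.1) on fold four. Project the resulting tensor onto the Frobenius ball of radius $V$ to obtain $\widehat{\mathcal M}(s)$.

The largest mode is never estimated along the path. This is why relays can have far fewer than $n_1$ observations.

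## 4 Recovery Guarantees and Barriers

### 4.1 General allocations

**Theorem 1.** *Under Assumptions 1 and 2, let $s$ lie in a reachable cell. Algorithm 1 runs in time polynomial in $N$ and $m$. With probability at least $1-CmNe^{-t}$,*
$$\|\widehat{\mathcal M}(s)-\mathcal M^*(s)\|_F\le C\left(b+\sqrt{\frac{n_1t}{m_{\rm eff}}}\right).$$

The error bound does not depend on the distance to the seed. The converse says that a thinly sampled collar of constant width blocks the help of any polynomial amount of data outside it.

**Theorem 2.** *For $\epsilon\in(0,1/2)$ there is $D=D(\epsilon,k,d)$ with the following property. Let $N\to\infty$ and $m\le N^{O(1)}$. Suppose the target $s$ lies in a set $A$ satisfying*
$$m(A)\le N^{1/2-\epsilon},\qquad m\bigl(\{s'\notin A:\operatorname{dist}(s',A)\le D\}\bigr)\le N^{-\epsilon}\sqrt{n_1n_2}.$$
*Under Conjecture X, for every polynomial-time estimator there are rank-one fields satisfying Assumption 2, observed by uniform completion with $|y_{si}|\le V$, for which*
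$$\mathbb P\{\|\widehat{\mathcal M}(s)-\mathcal M^*(s)\|_F\le1/2\}\to0.$$

### 4.2 The phase diagram

Let $n\to\infty$ and $n_j=n^{\alpha_j+o(1)}$, where $\alpha_1\ge\dots\ge\alpha_k>0$. Suppose $\omega\to\infty$ and $\omega=n^{o(1)}$.

Let $a:[0,1]^d\to(0,\infty)$ be continuous. The allocation has *profile* $a$ if, for every fixed $\epsilon>0$,
$$m(Q)=h^dn^{a(u)+o(1)}$$
uniformly over cubes $Q\subset[0,\omega]^d$ of side $h\le1$ and points $\omega u\in Q$ with $h^dn^{a(u)}\ge n^\epsilon$. Put
$$\beta=\frac{\alpha_1+\alpha_2}2,\qquad\theta=\frac{\alpha_1+\dots+\alpha_k}2,\qquad e(u)=\frac{2\{a(u)-\alpha_1\}}{d+4}.$$
The *risk at $u$* is the supremum of $\{\mathbb E\|\widehat{\mathcal M}(\omega u)-\mathcal M^*(\omega u)\|_F^2\}^{1/2}$ over models satisfying Assumptions 1 and 2.

**Theorem 3.** *Suppose the allocation has profile $a$, and fix $u\in[0,1]^d$. If $a(u)<\alpha_1$, the minimax risk is bounded away from zero. If $a(u)>\alpha_1$, then:*

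1. *The minimax risk is $n^{-e(u)+o(1)}$. It is attained using observations within a bounded distance of $\omega u$.*
2. *If the connected component of $u$ in $\{a>\beta\}$ meets $\{a>\theta\}$, Algorithm 1 attains this risk in polynomial time.*
3. *If the connected component of $u$ in $\{a\ge\beta\}$ does not meet $\{a\ge\theta\}$, then under Conjecture X every polynomial-time estimator has risk at least $1/2-o(1)$.*

*All lower bounds hold for rank-one uniform completion.*

Only critical profiles escape the two connectivity conditions. Indeed, if the condition in part 3 fails for $a$, the condition in part 2 holds for $a+\epsilon$ for every $\epsilon>0$.

For example, take $d=1$ and dimensions $(n^3,n^2,n^2)$. The estimation, relay and seed levels are $n^3$, $n^{2.5}$ and $n^{3.5}$. Suppose the sampling density is $n^{3.2}$ near the target, falls along a corridor, and then rises to $n^{3.6}$.

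- If the corridor's minimum is $n^{2.6}$, the target is recovered at the minimax exponent, although no estimator is consistent in the middle of the corridor.
- If the minimum is $n^{2.4}$, the target's minimax exponent is unchanged, but polynomial-time recovery fails.

Local estimation is therefore insufficient when $\alpha_1<a(u)<\theta$. Delete all observations farther than $o(\omega)$ from the target and apply Theorem 2 with $A$ equal to the domain. Under Conjecture X, every polynomial-time estimator confined to that window is inconsistent, whatever penalty it uses.

### 4.3 Pilot and balanced designs

An estimator *recovers the field* if $\sup_s\|\widehat{\mathcal M}(s)-\mathcal M^*(s)\|_F\le1/2$ with probability at least $2/3$ under every model satisfying Assumptions 1 and 2.

**Theorem 4.** *Let $d=1$, $N\to\infty$, $C\le\omega\le N^{O(1)}$ and $\epsilon\in(0,1/2)$.*

1. *Some allocation with $m\le C(\sqrt N+\omega n_1)\log(\omega N)$ permits recovery in polynomial time.*
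2. *No allocation with $m\le c\omega n_1$ permits recovery. Under Conjecture X, none with $m\le N^{1/2-\epsilon}$ permits polynomial-time recovery.*
3. *Suppose each unit interval has at most $\mu$ observations and $\omega\mu\le(\omega N)^{1/2-\epsilon}$. Under Conjecture X, polynomial-time recovery is impossible.*

The initialization cost is thus paid only once. Up to a logarithm, the computational gap disappears when $\omega\ge\sqrt N/n_1$. For an $n\times n\times n$ field with $\omega=\sqrt n$, a pilot design needs $n^{3/2+o(1)}$ observations, which is statistically optimal. A balanced design needs at least $n^{7/4-o(1)}$ for polynomial-time recovery.

## 5 Discussion

Smooth modes help in two ways. They reduce variance locally, and they carry initialization across the domain. Unequal retained dimensions separate these effects, because the smaller subspaces can be followed where the full tensor cannot be estimated.

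The computational lower bounds are conditional on Conjecture X and use bounded, conditionally centered noise. Theorems 1 and 2 allow polynomially many cells, but the first counts observations per cell and the second counts them in a region. They need not match in that regime, and we do not claim that the balanced-design bound is tight. Unknown row sparsity and changes of rank are also outside the characterization.

## SUPPLEMENTARY MATERIAL

### S.1 Proof of Theorem 1

We use the following form of Minsker (2018, Theorem 3.1). If $G_g$ are independent symmetric $q\times q$ matrices with $\|\sum_g\mathbb EG_g^2\|_{\rm op}\le v^2$, then
$$\mathbb P\Bigl\{\bigl\|\operatorname{Cat}_v\{G_g\}-\textstyle\sum_g\mathbb EG_g\bigr\|_{\rm op}>v\sqrt{2t}\Bigr\}\le2qe^{-t}.\tag{S.1}$$

Let $P_j(s)$ project onto the column space of $\mathcal M^*(s)_{(j)}$. Call $U_j$ *accurate at $s$* if $\|(I-U_jU_j^\top)P_j(s)\|_{\rm op}\le k^{-1/2}$. Assumption 2 gives
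$$\|(I-U_jU_j^\top)P_j(s)\|_{\rm op}\le\|(I-U_jU_j^\top)\mathcal M^*(s)_{(j)}\|_{\rm op}.\tag{S.2}$$

**Lemma S.1.** *Let $W$ be a Kronecker product over the modes $i\ne j$, each factor being the identity or a basis accurate at $s$. Put $B=\mathcal M^*(s)_{(j)}W$. Then $\mathcal M^*(s)_{(j)}=BR$ with $\|R\|_{\rm op}\le2$. In particular, $B$ has the same column space and $\sigma_{r_j}(B)\ge1/2$.*

*Proof.* Write $P_i=U_i^*U_i^{*\top}$. For a contracted mode, set $R_i=(U_i^{*\top}U_i)^{-1}U_i^{*\top}$. Then $P_iU_iR_i=P_i$ and $\|R_i\|_{\rm op}\le(1-1/k)^{-1/2}$. For the other modes take $R_i=I$. The tensor is unchanged by each $P_i$, so $R=\bigotimes_iR_i$ gives the identity. Its norm is at most $(1-1/k)^{-(k-1)/2}<2$. ∎

**Lemma S.2.** *Let $W$ be fixed and satisfy Lemma S.1 at the center $s_Q$ of $Q$. Suppose $\bar m\ge\max\{n_j,\sqrt{n_jn'}\}$. With probability at least $1-2n_je^{-t}$, the spectral update is accurate throughout $Q$ and all touching cells.*

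*Proof.* Put $\sigma^2=V^2/\bar m$. Each $Y_g$ has covariance operator at most $\sigma^2I$ and mean of Frobenius norm at most $V$. For two distinct groups, let $F=Y_gY_{g'}^\top$ and $H=\mathbb EY_{g'}^\top Y_{g'}$. Summing variances over rows gives
$$\|H\|_{\rm op}\le V^2+\sigma^2n_j,\qquad\operatorname{tr}H\le V^2+\sigma^2n_jn'.$$
For a unit vector $x$, independence yields
$$x^\top\mathbb E(FF^\top)x=\mathbb E(x^\top Y_gHY_g^\top x)\le V^2\|H\|_{\rm op}+\sigma^2\operatorname{tr}H\le4V^4.$$
The same bound holds for $F^\top F$. Since $\{(F+F^\top)/2\}^2\preceq(FF^\top+F^\top F)/2$, (S.1) applies with $v=2V^2/\sqrt J$. The deviation is at most $\delta$.

Each $\mathbb EY_g$ is within $\rho\sqrt d$ of $B=\mathcal M^*(s_Q)_{(j)}W$. The bias relative to $BB^\top$ is therefore at most $2V\rho\sqrt d\le\delta$. Hence $\|\widehat G-BB^\top\|_{\rm op}\le2\delta$.

For a unit $x$ orthogonal to the output,
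$$\|B^\top x\|^2\le\lambda_{r_j+1}(\widehat G)+2\delta\le4\delta.$$
Lemma S.1 gives $\|P_j(s_Q)x\|\le4\sqrt\delta$. At any point of $Q$ or a touching cell, the right side of (S.2) is thus at most $4V\sqrt\delta+2\rho\sqrt d\le k^{-1/2}$. ∎

*Continuation.* For $j\ge2$ we have $n_j\le\sqrt{n_1n_2}\le\sqrt N$. At a seed, $n_jn'=N$. At a relay, $n_jn'\le r^kn_1n_2$. The sample condition of Lemma S.2 therefore holds in both cases.

The forest is deterministic, and a cell's observations are independent of its parent's bases. By induction, all bases in Steps 2 and 3 are accurate on their cells, except with probability $CmNe^{-t}$.

*Local refinement.* Each later fold is independent of the bases it uses. By (S.1) with $q=1$, all estimates (3.1) have error at most $\zeta=2V\sqrt{2t/m_{\rm eff}}$, except with probability $CNe^{-t}$. Put $\eta=b+\zeta\sqrt{n_1r^{k-1}}$.

If $4\eta>k^{-1/2}$, the theorem follows because the error is at most $2V$. Otherwise, consider a local update from accurate bases. Its estimated matrix $\widehat B$ is within $\eta$ in Frobenius norm of the rank-$r_j$ matrix $B$ of Lemma S.1. The Eckart–Young theorem gives $\|(I-U_jU_j^\top)B\|_F\le2\eta$, so
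$$\|(I-U_jU_j^\top)\mathcal M^*(s)_{(j)}\|_F\le4\eta.\tag{S.3}$$
By (S.2), fold two produces an accurate $U_1$. Fold three then gives (S.3) for every mode. Projecting $\mathcal M^*(s)$ onto the product of these subspaces costs at most $4k\eta$, and estimating its coordinates costs at most $\eta$. The final projection cannot increase the error. ∎

### S.2 Proof of Theorem 2

We construct a field that depends on an XOR secret in $A$ and is known to the reduction outside the collar. The observations joining the two parts will be replaced by noise.

*Step 1: the field.* Let $p=\lfloor N^{\epsilon/(k+1)}\rfloor$. Let $q_j\ge0$ be the largest integer with $p^{q_j}\le n_j/2$. Let $p_j$ be the largest multiple of $p^{q_j}$ not exceeding $n_j/2$, so that $p_j\ge n_j/4$. Fix two disjoint sets of $p_j$ coordinates in mode $j$. Put
$$L=2\lceil1/\epsilon\rceil+1,\qquad\ell=k(L+2).$$

For $0\le\tau<2\ell+k$, let $j(\tau)=1+(\tau\bmod k)$ and draw independent uniform vectors $x_\tau\in\{\pm1\}^{p_{j(\tau)}}$. Normalize $x_\tau$ and place it on the first or second coordinate set according to the parity of $\lfloor\tau/k\rfloor$. Call the resulting unit vector $v_\tau$.

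For $0\le\tau\le2\ell$, let $\mathcal T_\tau$ be the tensor product of $v_\tau,\dots,v_{\tau+k-1}$, each placed in its own mode. Consecutive tensors share $k-1$ factors, and their remaining factors have disjoint supports.

Fix a smooth $\vartheta:[0,1]\to[0,\pi/2]$ equal to $0$ near $0$ and to $\pi/2$ near $1$. Set
$$\Gamma(\tau+z)=\cos\vartheta(z)\,\mathcal T_\tau+\sin\vartheta(z)\,\mathcal T_{\tau+1},\qquad0\le z\le1,$$
and extend $\Gamma$ by constants outside $[0,2\ell]$. This is a smooth curve of rank-one unit tensors, with first two derivatives bounded by an absolute constant.

Let $\varphi$ be the convolution of $\operatorname{dist}(\cdot,A)$ with a fixed smooth probability density supported in the unit ball. Then $|\varphi-\operatorname{dist}(\cdot,A)|\le1$, and the first two derivatives of $\varphi$ are bounded in terms of $d$. For a sufficiently large integer $\lambda=\lambda(d)$, the field
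$$\mathcal M^*(s')=\Gamma\bigl((\varphi(s')-1)/\lambda\bigr)=\sum_\tau c_\tau(s')\mathcal T_\tau$$
satisfies Assumption 2. The coefficients $c_\tau(s')\in[0,1]$ are deterministic. With $D=2\ell\lambda+2$, the field equals $\mathcal T_0$ on $A$ and $\mathcal T_{2\ell}$ outside $A$ and its collar.

*Step 2: the responses.* An observation at $s'$ has *layer* $\tau$ if $c_\tau(s')>0$ and its entry lies in the support of $\mathcal T_\tau$. It has at most one layer. If it has none, set $y=0$.

An observation of layer $\tau$ selects one sign variable from each of $x_\tau,\dots,x_{\tau+k-1}$. Call this set of variables $E$, and write $x^E$ for their product. Give the observation the label $x^E\xi$, where $\xi$ is an independent sign of mean $1/2$, and set
$$y=2\nu c_\tau(s')x^E\xi,\qquad\nu=\Bigl(N\big/\prod_jp_j\Bigr)^{1/2}\le2^k.$$
Given the field, $\mathbb E(y\mid\mathcal X)=\langle\mathcal X,\mathcal M^*(s')\rangle$ and $|y|\le V$.

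*Step 3: cutting the collar.* Call the layers $\ell-k<\tau<\ell$ *middle* layers. We claim that replacing their labels by independent uniform signs changes the joint law of $\mathcal T_0$ and the data by $o(1)$ in total variation.

The first two coordinates of the $m'$ collar observations form a bipartite multigraph on parts $[n_1]$ and $[n_2]$, with independent uniform edges. The expected number of cycles of length $2i$, including double edges, is at most
$$\{m'^2/(n_1n_2)\}^i\le N^{-2\epsilon i}.$$
The expected number of paths with $L$ edges is at most $m'N^{-2\epsilon\lceil1/\epsilon\rceil}=o(1)$. With probability $1-o(1)$, the graph is therefore a forest with no such path. Fix a design with this property.

Suppose some collection of observations with layers contains a middle observation and uses every variable outside $x_0,\dots,x_{k-1}$ an even number of times. Start at that middle observation. By evenness, its mode-one variable belongs to another observation in the collection. Leave that observation through its mode-two variable, and continue alternately.

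Each step changes the layer by at most $k-1$. By the choice of $\ell$, the first $L$ steps use only variables from $x_k,\dots,x_{2\ell-1}$. These occur only in layers $1,\dots,2\ell-1$, hence only in collar observations. We obtain a nonbacktracking walk with $L$ edges in the forest. Such a walk is a path, a contradiction.

Thus no nonempty sum over $\mathbb F_2$ of middle variable sets lies in the span of the other observed sets and the individual variables of $x_0,\dots,x_{k-1}$. The middle parities are consequently independent uniform signs, jointly independent of all other observed parities and of $\mathcal T_0$. Multiplication by the noise signs preserves this property. This proves the claim.

*Step 4: simulation.* Put $K=\sum_jq_j$. We have $N(2p)^{-k}\le p^K\le N$, so $K$ is bounded and eventually at least three. Also, for large $N$,
$$p^{(K-1)/2}\ge2^{-k/2}N^{1/2-\epsilon/2}\ge4N^{1/2-\epsilon}.\tag{S.4}$$

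Assign $q_j$ of the $K$ XOR secrets to mode $j$, and fix a map $[p_j]\to[p]^{q_j}$ with equal fibers. Multiplying the assigned secrets along this map defines $\widetilde z_j\in\{\pm1\}^{p_j}$, with empty products equal to one. By choosing uniform preimages, one XOR sample becomes a uniformly located noisy entry of $\widetilde z_1\otimes\dots\otimes\widetilde z_k$.

For $\tau<\ell$, define $x_\tau$ implicitly as the entrywise product of $\widetilde z_{j(\tau)}$ with a fresh uniform sign vector known to the reduction. For $\tau\ge\ell$, draw $x_\tau$ directly. All $x_\tau$ are then independent and uniform.

For each observation, first draw its layer, or the absence of one, with the correct probabilities.

- For a layer $\tau\le\ell-k$, obtain its entry and label from a fresh XOR sample, multiplying the label by the known signs.
- For a middle layer, draw its entry and a uniform label.
- In every other case, generate the observation directly.

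On planted input this produces exactly the modified experiment of Step 3. It uses at most $2N^{1/2-\epsilon}$ XOR samples.

Suppose a polynomial-time estimator has error at most $1/2$ with probability bounded away from zero along a subsequence, averaged over our random field. Pass to a further subsequence on which $K$ is constant. Run the estimator on the simulated data, stopping at its time bound. By Step 3, its success probability changes by $o(1)$. On success, its entrywise signs agree with $\mathcal T_0$ on at least three quarters of the support.

Use $\lceil N^{1/2-\epsilon}\rceil$ further XOR samples to generate labeled entries of $\mathcal T_0$. Average the products of their labels with the estimated signs. The conditional mean is at least $1/4$ on success and is zero under the null. By Hoeffding's inequality, thresholding at $1/8$ has nonvanishing advantage. In view of (S.4), this contradicts Conjecture X.

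The average success probability therefore tends to zero, and so does the success probability for some sequence of fields. ∎

### S.3 Proof of Theorem 3

Write $s=\omega u$. Take $t=\log^2n$ and $\rho\in[\rho_0/2,\rho_0]$. The total sample size is polynomial in $n$. Our estimates have norm at most $V$, so the failure events contribute negligibly to risk.

*Weights.* Suppose $a(u)>\alpha_1$ and put $h=n^{-e(u)/2}$. Choose a cube of side $h$ in the domain that contains $s$. Inside it, place disjoint subcubes of side $ch$ at one vertex and its $d$ neighboring vertices.

For small $c$, the point $s$ is an affine combination, with bounded coefficients, of the mean observation locations in these subcubes. Spread each coefficient equally over the observations in its subcube. The resulting weights reproduce affine functions and have bounded absolute sum. Taylor's theorem and the profile condition give
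$$b\le Ch^2,\qquad m_{\rm eff}\ge h^dn^{a(u)-o(1)}.$$
From accurate bases, the local refinement in S.1 therefore has risk at most $n^{-e(u)+o(1)}$.

*Part 2.* Components of a relatively open subset of the cube are path connected. Some path thus joins $u$ to $\{a>\theta\}$, with $a\ge\beta+\epsilon$ along it for some $\epsilon>0$. For large $n$, all cells meeting the scaled path are relays, and its last cell is a seed. Theorem 1 applies.

*Upper bound in part 1.* Take a $\delta$-net $\mathcal N$ of the tensors with ranks at most $r_j$ and norm at most $V$. Covering the core and the orthonormal factors gives $\log|\mathcal N|\le Cn_1$.

Use (3.1) on the first fold, with equal observation weights in the target's cell and with $t+Cn_1$ in place of $t$. This cell has $n^{a(u)+o(1)}$ observations. With probability at least $1-2e^{-t}$, the estimates are within $\delta$ of $\langle\overline{\mathcal M},\mathcal H\rangle$ for all normalized differences $\mathcal H$ of distinct net points. The bias is also at most $\delta$.

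Choose $\widehat{\mathcal P}\in\mathcal N$ to minimize $\max_{\mathcal H}|\widehat f(\mathcal H)-\langle\mathcal P,\mathcal H\rangle|$. A net point $\mathcal P_0$ nearest to $\mathcal M^*(s)$ has objective at most $3\delta$. Testing in the direction $\widehat{\mathcal P}-\mathcal P_0$ gives $\|\widehat{\mathcal P}-\mathcal M^*(s)\|_F\le7\delta$. Its singular bases are accurate by (S.2), and local refinement finishes the proof.

*Statistical lower bounds.* Let $p'=\lfloor n_1/2\rfloor$. On two disjoint sets of $p'$ coordinates, take a constant unit vector $v_0$ and a unit vector $v_x=x/\sqrt{p'}$, where $x\in\{\pm1\}^{p'}$. Let $\mathcal F$ be the constant unit tensor in the other modes. Define
$$\mathcal M_x(s')=\{\cos\gamma(s')\,v_0+\sin\gamma(s')\,v_x\}\otimes\mathcal F.\tag{S.5}$$
Take $\gamma(s')=ch^2\chi((s'-s)/h)$, where $h\le1$ and $\chi$ is a smooth bump supported in $(-1/2,1/2)^d$ with $\chi(0)=1$. Assumption 2 holds for small $c$. Use uniform completion with responses $\pm V$. Their conditional means have absolute value at most $2\le V/2$.

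Changing one sign of $x$ affects only observations in a cube $Q$ of side $h$ that have one specified first coordinate. The Kullback–Leibler divergence is at most $Cm(Q)h^4/n_1$. When this tends to zero, Assouad's lemma gives risk at least $ch^2$.

If $a(u)<\alpha_1$, take $h=1$. If $a(u)>\alpha_1$, take $h=n^{-e(u)/2-\epsilon}$ with $\epsilon>0$ arbitrarily small.

*Part 3.* The components of $u$ in $\{a\ge\beta-\epsilon\}$ are nested compact connected sets. Their intersection is connected, so it lies in the component of $u$ in $\{a\ge\beta\}$. By compactness, for some small $\epsilon>0$ we have $a\le\theta-\epsilon$ on the component $O$ of $u$ in $\{a>\beta-\epsilon\}$.

Set $A=\omega O$. On the relative boundary of $O$ we have $a=\beta-\epsilon$. For fixed $D$, every collar point lies within $D+1$ of the scaled boundary. Since $\omega\to\infty$, its profile value is at most $\beta-\epsilon+o(1)$.

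The domain is covered by $n^{o(1)}$ unit cubes. Hence $A$ contains at most $n^{\theta-\epsilon+o(1)}$ observations, and its collar contains at most $n^{\beta-\epsilon+o(1)}$. Apply Theorem 2 with exponent $\epsilon/(4\theta)$. ∎

### S.4 Proof of Theorem 4

*Part 1.* Take $t=C\log(\omega N)$ and a sufficiently small constant cell width $\rho$. Give every cell $C'n_1t$ observations, and make one cell a seed. For large $C'$, all cells are reachable.

Apply Theorem 1 at each cell center with equal observation weights in that cell, and extend the estimate constantly across the cell. The error is at most $C(\rho+C'^{-1/2})\le1/2$. A union bound over cells proves the claim.

*Part 2.* Use $\lambda$ from S.2 and $p'$ from S.3. If $m\le c\omega n_1$, some open interval of length $2\lambda$ contains at most $p'/4$ observations. In (S.5), let $\gamma$ vanish outside this interval and rise smoothly to $\pi/2$ at its midpoint, using $\vartheta$ on each half.

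For uniform $x$, at least $3p'/4$ signs remain independent and uniform given the data. With probability tending to one, any estimator misclassifies at least $p'/3$ of them. Its squared error at the midpoint is then at least $1/3$. The second assertion is Theorem 2 with $A=[0,\omega]$.

*Part 3.* We may assume $\mu\ge1$. Repeat the definitions of $q_j$, $p_j$ and $\widetilde z_j$ in S.2 with $p=\lfloor(\omega N)^{\epsilon/(k+4)}\rfloor$. Put $n_0=\lceil\omega/\lambda\rceil+1$, and choose $q_0$ with $p^{q_0}\le n_0<p^{q_0+1}$.

Use $q_0$ additional XOR secrets to define a sign for each element of $[p]^{q_0}$. Identify these elements with residues modulo $p^{q_0}$, and let $\sigma_\tau$ be the sign of the residue of $\tau$. For $0\le\tau<n_0$, let $\mathcal T_\tau$ be the normalized tensor $\sigma_\tau\widetilde z_1\otimes\dots\otimes\widetilde z_k$. Place its first factor on alternating coordinate sets as $\tau$ increases, and keep the other factors fixed.

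Define $\Gamma$ as before. The field $\mathcal M^*(s)=\Gamma(s/\lambda)$ satisfies Assumption 2. Use the responses of S.2.

An observation of layer $\tau$ can be simulated from an XOR sample whose additional indices encode the residue of $\tau$. Each residue serves at most $p$ layers and hence at most $2\lambda p\mu$ observations. Take $\lceil8\lambda p^{q_0+1}\mu\rceil$ XOR samples. By a Chernoff bound, every residue receives at least $4\lambda p\mu$ samples with probability $1-o(1)$. This suffices for the simulation and leaves at least $p$ samples for testing the estimate of $\mathcal M^*(0)=\mathcal T_0$, as in S.2.

The order $K=q_0+\dots+q_k$ satisfies $c\omega Np^{-(k+1)}\le p^K\le C\omega N$, so it is bounded and eventually at least three. For large $N$, the number of samples used is at most
$$Cp(\omega N)^{1/2-\epsilon}\le p^{(K-1)/2}.$$
Recovery would give a nonvanishing distinguishing advantage along a subsequence with constant $K$, contradicting Conjecture X. ∎
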